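# Dependent Max-Stable Couplings of Brown–Resnick Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which two Brown–Resnick processes on $\mathbb R^p$ can be the components of a stationary bivariate max-stable process without being independent. The joint law need not be of Brown–Resnick type. Call a variogram subcritical if, up to a constant, it increases between any two scales by at most $c$ times the logarithm of their ratio, for some $c<4p$. For two subcritical variograms, dependence forces their square roots to differ by a bounded function, a restriction known before for Brown–Resnick joint laws. Suppose that one variogram is subcritical and unbounded, and that near the origin the other spectral measure is a monotone radial multiple of its own. Then dependence is possible exactly when the spectral measures are at finite Hellinger distance. An example shows that the assumption on the spectral measures cannot be dropped. For the variograms $\frac c2\ln(1+t^\top\Sigma t)$ we decide all pairs except those with $c_1=c_2=4p$ and non-proportional matrices. Below $4p$, any difference in slope or anisotropy forces independence. Above $4p$ there is no restriction.

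**Key Words:** Multivariate max-stable process; Brown–Resnick process; homogeneous functional; pseudo cross-variogram; Hellinger distance; Gaussian multiplicative chaos

**AMS Classification:** Primary 60G70; secondary 60G15

## 1. Introduction

Consider a max-stable process $\boldsymbol X(t)=(X_1(t),X_2(t))$, $t\in\mathbb R^p$, with continuous paths and unit Fréchet margins. By de Haan's representation [1], it has a non-negative continuous spectral process $\boldsymbol Z=(Z_1,Z_2)$ such that

$$-\ln\mathbb P\{X_{i_l}(t_l)\le x_l,\ l\le n\}=\mathbb E\Big\{\max_{l\le n}Z_{i_l}(t_l)/x_l\Big\}.\tag{1.1}$$

Let $H\ge0$ be a measurable functional of the path with $H(0)=0$ and $H(af)=aH(f)$ for $a>0$. Hashorva and Kume [2, Prop. 2.1, Rem. 2.2] show, for any number of components, that $\mathbb E\{H(\boldsymbol Z)\}$ is the same for all spectral processes of $\boldsymbol X$. Consequently, $\boldsymbol X$ is stationary if and only if

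$$\mathbb E\{H(B^h\boldsymbol Z)\}=\mathbb E\{H(\boldsymbol Z)\}\quad\text{for all such }H\text{ and all }h\in\mathbb R^p,\tag{1.2}$$

where $B^hf=f(\cdot-h)$.

Let $Y$ be a centered Gaussian process with continuous paths, stationary increments and $Y(0)=0$. Throughout, a *variogram* is the variance function of such a process with no quadratic term, so that

$$\gamma(t)=\operatorname{Var}Y(t)=2\int(1-\cos\langle\xi,t\rangle)\,\mu(d\xi).$$

Here the *spectral measure* $\mu$ is a symmetric measure on $\mathbb R^p\setminus\{0\}$, finite away from the origin. The Brown–Resnick process with variogram $\gamma$ is the stationary max-stable process with spectral process $\Theta=e^{Y-\gamma/2}$, see [3].

A bivariate Brown–Resnick process has spectral process $Z_i=e^{W_i-\operatorname{Var}W_i/2}$, with $(W_1,W_2)$ jointly Gaussian and centered [4, 5]. Its law depends only on the pseudo cross-variogram $\gamma_{ij}(t,s)=\operatorname{Var}(W_i(t)-W_j(s))$, and it is stationary if this is a function of $t-s$ [2, Lem. 4.2]. The stationary model has a well-known limitation. Refining [6], Oesting, Schlather and Friederichs [7, Thm 1] proved that the variograms $\gamma_1,\gamma_2$ of its components satisfy

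$$\sup_t\big|\sqrt{\gamma_1(t)}-\sqrt{\gamma_2(t)}\big|<\infty,\tag{1.3}$$

see also [8]. Thus two fields with different long-range behaviour cannot be modelled jointly in this way.

It is natural to ask whether this is caused by the Gaussian construction, or by max-stability and stationarity alone. We call $\gamma_1,\gamma_2$ **compatible** if some stationary bivariate max-stable process has Brown–Resnick components with these variograms, and these components are not independent. We call them **Gaussian compatible** if this process can be chosen to be bivariate Brown–Resnick. The answer depends on how fast the variograms grow, and it changes at $4p\ln|t|$.

Section 2 contains the main results. Section 3 shows that incompatibility also constrains joint laws that are not max-stable. Section 4 treats the logarithmic variograms, and Section 5 contains all proofs.

Finally, we mention related work. The decompositions of stationary max-stable processes in [9, 10] distinguish only between recurrence types, whereas our results separate processes of the same type. The idea of comparing the growth of ergodic sums across a joining comes from Aaronson's theory of similarity for infinite invariant measures [11, Ch. 3]. Arano, Isono and Marrakchi [12] found a phase transition for nonsingular Gaussian actions and proved non-conjugacy results for groups acting on trees. Our threshold corresponds to the critical point of Kahane's multiplicative chaos [13].

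## 2. Results

We begin with the Gaussian case, which is elementary and serves as a benchmark. For spectral measures with densities $f_1,f_2$ with respect to a measure $\lambda$, put

$$\mathcal H^2(\mu_1,\mu_2)=\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2\,d\lambda\in[0,\infty].$$

**Proposition 2.1.** *Two variograms are Gaussian compatible if and only if $\mathcal H(\mu_1,\mu_2)<\infty$.*

Consider the growth condition

$$\gamma(s)\le\gamma(t)+c\ln(|s|/|t|)+K,\qquad 1\le|t|\le|s|,\tag{2.1}$$

with constants $c,K>0$. We call $\gamma$ **subcritical** if (2.1) holds with some $c<4p$. We call it **slowly oscillating** if $\gamma(s)-\gamma(t)\to0$ whenever $|t|\to\infty$ and $|s-t|/|t|\to0$. For instance, $\frac c2\ln(1+|t|^2)$ with $c<4p$ has both properties, and so has $(\ln(1+|t|^2))^\theta$ with $0<\theta<1$.

**Theorem 2.2.** *Let $\gamma_1,\gamma_2$ be subcritical and compatible, and set $\delta=\gamma_2-\gamma_1$.*

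*i) There is $g\in L^2(\mu_1+\mu_2)$ such that*

$$\delta(t)=\int_{|\xi|>1/|t|}g\,d(\mu_1+\mu_2)+O(1),\qquad|t|\ge1.$$

*In particular (1.3) holds. If one of the variograms is unbounded, then $\sqrt{\gamma_1(t)}-\sqrt{\gamma_2(t)}\to0$ as $|t|\to\infty$.*

*ii) If both variograms are also slowly oscillating, then $\delta(Tx)-\delta(Ty)\to0$ as $T\to\infty$, for all $x,y\neq0$.*

By ii), even a bounded difference between the variograms can force independence. Under a monotonicity assumption we obtain an exact criterion.

**Theorem 2.3.** *Let $\gamma_1$ be subcritical and unbounded. Suppose that $\mu_2(d\xi)=\rho(|\xi|)\mu_1(d\xi)$ on $\{|\xi|\le r\}$, for some $r>0$ and some monotone $\rho:(0,r]\to[0,\infty)$. Then the following are equivalent:*

*i) $\gamma_1,\gamma_2$ are compatible;*

*ii) $\gamma_1,\gamma_2$ are Gaussian compatible;*

*iii) $\int_{|\xi|\le r}\big(\sqrt{\rho(|\xi|)}-1\big)^2\,\mu_1(d\xi)<\infty$.*

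**Example 1.** If $\gamma_1$ is subcritical and unbounded, then $a\gamma_1$ is compatible with $\gamma_1$ only for $a=1$.

Next, take $\gamma_1(t)=\frac c2\ln(1+|t|^2)$ with $c<4p$. Let $\mu_2=\rho(|\cdot|)\mu_1$, where $\rho(u)=1+(\ln(1/u))^{-\theta}$ for $u\le1/e$ and $\rho(u)=1$ otherwise, with $\theta>0$. By Lemma 5.2 below, $\mu_1\{|\xi|>1/T\}=\frac c2\ln T+O(1)$. Hence the two variograms are compatible if and only if $\theta>1/2$. For $\theta=1/2$ we have $\delta(t)=O(\sqrt{\ln|t|})$, so (1.3) holds and yet independence is forced.

Without an assumption on the spectral measures, non-Gaussian couplings can do more, even in the subcritical range.

**Theorem 2.4.** *For every $p\ge1$ there are unbounded, subcritical, slowly oscillating variograms that are compatible but not Gaussian compatible.*

**Remark 2.5.** i) The results apply to each pair of components of a stationary $d$-variate max-stable process with Brown–Resnick components.

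ii) We do not have a necessary and sufficient condition covering all subcritical pairs. By Theorem 2.4, it cannot be the Hellinger condition.

## 3. Incompatibility and tail independence

Incompatibility is defined through max-stable joint laws, but it restricts every stationary joint law.

**Proposition 3.1.** *Suppose that $\gamma_1,\gamma_2$ are not compatible. Let $(\eta_1(t),\eta_2(t))$, $t\in\mathbb R^p$, be any jointly stationary process with unit Fréchet margins. Assume that the finite-dimensional distributions of $\eta_i$ are in the max-domain of attraction of those of the Brown–Resnick process with variogram $\gamma_i$, for $i=1,2$. Then for every $h\in\mathbb R^p$*

$$\lim_{R\to\infty}\frac1{\ln R}\int_1^R\mathbb P\{\eta_1(0)>u,\ \eta_2(h)>u\}\,du=0.$$

*In particular, $\lim_{u\to\infty}\mathbb P\{\eta_2(h)>u\mid\eta_1(0)>u\}$ equals zero whenever it exists.*

## 4. Logarithmic variograms

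For $c_i>0$ and positive definite matrices $\Sigma_i$, let

$$\gamma_i(t)=\frac{c_i}2\ln(1+t^\top\Sigma_it),\qquad i=1,2.$$

We say that these variograms *match* if $c_1=c_2$ and $\Sigma_2$ is a scalar multiple of $\Sigma_1$.

**Corollary 4.1.** *i) The variograms $\gamma_1,\gamma_2$ are Gaussian compatible if and only if they match.*

*ii) Let $(c_1,c_2)\ne(4p,4p)$. Then they are compatible if and only if they match or $\min(c_1,c_2)>4p$.*

**Example 2.** In the plane, no stationary max-stable process has dependent Brown–Resnick components with variograms $\ln(1+t_1^2+t_2^2)$ and $\ln(1+t_1^2+2t_2^2)$, although these differ by at most $\ln2$. After multiplying both by $5$, such a process exists, but it cannot be bivariate Brown–Resnick.

**Remark 4.2.** The only case left open is $c_1=c_2=4p$ with non-proportional matrices, which does not arise for $p=1$. The construction above $4p$ uses the standard mixed moving maxima representation and the usual supercritical estimate for log-correlated fields. We include it to show that the threshold in Theorems 2.2 and 2.3 is sharp.

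## 5. Proofs

The letter $C$ denotes finite constants that do not depend on $T\ge1$. We write $f[A]=\int_Af(t)\,dt$ and $I=[0,1]^p$. Let $V$ be uniform on $I$ and independent of everything else, and set

$$I_T=T(I-V),\qquad S(T)=\Theta[I_T].$$

The plan is to show that a dependent coupling keeps $\ln S_1(T)-\ln S_2(T)$ bounded in mean, and then to approximate each logarithm by a Gaussian variable.

Let $\boldsymbol X$ be as in the definition of compatibility. If $Z_1(s)Z_2(t)=0$ almost surely for all $s,t$, then $X_1$ and $X_2$ are independent by (1.1). So after replacing $X_2$ by a translate we may assume that

$$\kappa=\mathbb E\{m(0)\}>0,\qquad\text{where }m=\min(Z_1,Z_2).$$

Define the probability measure $d\mathbb Q=\kappa^{-1}m(0)\,d\mathbb P$. Under $\mathbb Q$, put $\Theta_i=Z_i/Z_i(0)$ and $Y_i=\ln\Theta_i+\gamma_i/2$. Since $m(0)\le Z_i(0)$, the invariance of homogeneous functionals applied to $X_i$ gives, for measurable $F\ge0$,

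$$\mathbb E_{\mathbb Q}\{F(\Theta_i,V)\}\le\kappa^{-1}\mathbb E\{F(\Theta_i,V)\}.\tag{5.1}$$

On the right, and whenever $\mathbb E$ is applied to a functional of $Y_i$, the process $Y_i$ has its Gaussian law. Thus the law of $Y_i$ under $\mathbb Q$ has a density $\Delta_i\le1/\kappa$ with respect to the Gaussian law.

**Lemma 5.1.** *i) $\mathbb E_{\mathbb Q}|\ln S_1(T)-\ln S_2(T)|\le4\ln(1/\kappa)$.*

*ii) Fix $n$, divide $I_T$ into $n^p$ congruent cubes, and let $q_{il}$ be the proportion of $S_i(T)$ carried by the $l$-th cube. Then $q_{1l}-q_{2l}\to0$ in $\mathbb Q$-probability as $T\to\infty$.*

PROOF. Let $F(f,A)\ge0$ be unchanged when $f$ is multiplied by a positive constant, and when $f$ and $A$ are translated together. Applying (1.2) with $h=-TV$ and averaging over $V$ gives

$$\kappa\,\mathbb E_{\mathbb Q}\{F(\boldsymbol Z,I_T)\}=T^{-p}\,\mathbb E\{m[TI]\,F(\boldsymbol Z,TI)\}.\tag{5.2}$$

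i) The ratio $Z_i[I_T]/m[I_T]$ is at least $1$, and by (5.2) its $\mathbb Q$-mean is at most $1/\kappa$. Both statements also hold for $Z_i(0)/m(0)$. Now

$$\ln S_i(T)=\ln\frac{Z_i[I_T]}{m[I_T]}-\ln\frac{Z_i(0)}{m(0)}+\ln\frac{m[I_T]}{m(0)},$$

and the last term does not depend on $i$. Jensen's inequality gives the claim.

ii) The function $b(T)=\mathbb E\sqrt{Z_1[TI]Z_2[TI]}$ is non-decreasing and at most $T^p$. By Cauchy–Schwarz and (1.2), $b(kT)\ge k^pb(T)$ for positive integers $k$. Hence $b(T')\ge\lfloor T'/T\rfloor^pb(T)$, and $b(T)/T^p$ converges. Since $m[TI]\le\sqrt{Z_1[TI]Z_2[TI]}$, (5.2) yields

$$\kappa\,\mathbb E_{\mathbb Q}\Big\{1-\sum_l\sqrt{q_{1l}q_{2l}}\Big\}\le\frac{b(T)-n^pb(T/n)}{T^p}\to0.$$

The expression in braces equals $\frac12\sum_l(\sqrt{q_{1l}}-\sqrt{q_{2l}})^2$. $\Box$

We now consider a single Gaussian process. Write $Y(t)=\int(e^{\mathrm i\langle\xi,t\rangle}-1)\,\zeta(d\xi)$, where the Hermitian Gaussian random measure $\zeta$ has control measure $\mu$ and is determined by $Y$. Splitting the frequencies at $1/T$ gives

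$$Y=G_T-G_T(0)+L_T,\qquad G_T(t)=\int_{|\xi|>1/T}e^{\mathrm i\langle\xi,t\rangle}\zeta(d\xi).$$

The process $G_T$ is stationary, with variance $v(T)=\mu\{|\xi|>1/T\}$ and covariance function $k_T$. The process $L_T$ is independent of $G_T$, and we denote its variance function by $\ell_T$. Thus $\gamma=2v(T)-2k_T+\ell_T$. Put

$$U(T)=-G_T(0),\qquad\Lambda(T)=p\ln T+U(T)-v(T)/2.$$

Then

$$\Theta(t)=e^{\Lambda(T)}\,T^{-p}\,e^{G_T(t)+k_T(t)-v(T)/2}\,e^{L_T(t)-\ell_T(t)/2}.\tag{5.3}$$

Independent Gaussian summands of a continuous Gaussian process have continuous versions, and we always use these.

**Lemma 5.2.** *Suppose that (2.1) holds with some $c>0$. Then $\mu\{u<|\xi|\le2u\}\le C$ for all $u>0$, and*

$$T^2\int_{|\xi|\le1/T}|\xi|^2\,\mu(d\xi)\le C.\tag{5.4}$$

*Moreover, $\gamma(t)=2v(|t|)+O(1)$ for $|t|\ge1$, and*

$$k_T(t)\le\frac c2\ln_+(T/|t|)+C,\qquad|t|\le\sqrt p\,T.\tag{5.5}$$

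PROOF. We have $\gamma(2t)-\gamma(t)\le C$ for all $t$. Averaging over a Gaussian vector $t$ with covariance $u^{-2}$ times the identity gives

$$\int\big(e^{-|\xi|^2/(2u^2)}-e^{-2|\xi|^2/u^2}\big)\,\mu(d\xi)\le C.$$

This proves the bound on shells, and summing over dyadic shells gives (5.4). In particular $\ell_T(t)\le C|t|^2/T^2$.

For an even, smooth, compactly supported probability density $w$ we have $|1-\hat w(x)-\mathbb I(|x|>1)|\le C\min(|x|^2,|x|^{-1})$. The bound on shells therefore gives

$$\int\gamma(Ts)w(s)\,ds=2v(T)+O(1).$$

Take $T=|t|\ge2$. If $w$ is supported in $\{1/2\le|s|\le1\}$, then (2.1) gives $\gamma(t)\le2v(T)+C$. If $w$ is supported in $\{1\le|s|\le2\}$, it gives $\gamma(t)\ge2v(T)-C$.

Finally, for $|t|\le\sqrt p\,T$ we have $2k_T(t)=2v(T)-\gamma(t)+O(1)$. If $|t|\le T$, replace $2v(T)$ by $\gamma(s)+O(1)$ with $|s|=T$ and use (2.1), taking a unit vector in place of $t$ when $|t|<1$. If $|t|>T$, use $v(|t|)\ge v(T)$. This proves (5.5). $\Box$

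For a continuous centered Gaussian field $G$ on $I$, put $M(G)=\int_Ie^{G-\operatorname{Var}G/2}$. We use two published facts, see [13, 14] and [15, Sec. 2].

(a) If $\operatorname{Cov}G\le\operatorname{Cov}G'$ pointwise, then $\mathbb E\{M(G)^a\}\le\mathbb E\{M(G')^a\}$ for $a\ge1$ and for $a<0$.

(b) For $0<\beta^2<2p$ there are continuous fields $G^{(n)}$ with covariances $\beta^2\ln_+(1/\max(|s-t|,e^{-n}))+O(1)$, uniformly in $n,s,t$, such that $M(G^{(n)})$ is a uniformly integrable martingale. Its limit has finite moments of all orders in $(-\infty,2p/\beta^2)$.

**Lemma 5.3.** *Given $0<\beta^2<2p$ and $K$, there are $\varepsilon\in(0,1)$ and $C$ such that*

$$\mathbb E\{M(G)^{1+\varepsilon}\}+\mathbb E\{M(G)^{-1}\}\le C$$

*whenever $\operatorname{Cov}(G(s),G(t))\le\beta^2\ln_+(1/|s-t|)+K$.*

PROOF. The covariance of $G$ is bounded. For large $n$ it is therefore dominated by that of $G^{(n)}+N$, where $N$ is an independent Gaussian variable whose variance depends only on $\beta$ and $K$. Apply (a), Jensen's inequality and (b). $\Box$

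Call a symmetric measure $\mu'$ *admissible* if it is dominated by the spectral measure of a subcritical variogram. Write $v'(T)=\mu'\{|\xi|>1/T\}$.

**Lemma 5.4.** *i) If (5.4) holds, then $\mathbb E\{(\Lambda(T)-\ln S(T))_+\}\le C$.*

*ii) If $\mu'\le\mu$ is admissible, then $\mathbb E\{(\ln S(T)-\Lambda'(T))_+\}\le C$, where*

$$\Lambda'(T)=p\ln T-\int_{|\xi|>1/T}\frac{d\mu'}{d\mu}\,d\zeta-\frac{v'(T)}2.$$

PROOF. Put

$$M=T^{-p}\int_{TI}e^{G_T-v(T)/2},\qquad\widehat M=T^{-p}\int_{I_T}e^{G_T+k_T-v(T)/2}.$$

The process $G_T+k_T$ has the law of $G_T$ tilted by $e^{G_T(0)-v(T)/2}$. By stationarity and averaging over $V$,

$$\mathbb E\{F(\widehat M)\}=\mathbb E\{MF(M)\},\qquad F\ge0.\tag{5.6}$$

i) By (5.3) and Jensen's inequality,

$$\ln S(T)-\Lambda(T)\ge\ln\widehat M+\int(L_T-\ell_T/2)\,d\pi,$$

where $\pi$ is a random probability measure on $I_T$ that is independent of $L_T$. By (5.4), $\ell_T\le C$ on $I_T$, so the last integral is bounded in $L^1$. By (5.6), $\mathbb E\{1/\widehat M\}=1$, which bounds the negative part of $\ln\widehat M$.

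ii) Write $\zeta=\zeta'+\zeta''$, with independent summands having control measures $\mu'$ and $\mu-\mu'$. Define $G_T',M',\widehat M'$ from $\zeta'$, and let

$$R=S(T)\,T^{-p}\,e^{G'_T(0)+v'(T)/2}.$$

Then $\mathbb E\{R\mid G'_T,V\}=\widehat M'$. Let $\mu^*\ge\mu'$ belong to a subcritical variogram. The corresponding mass $M^*$ can be realised so that $M'$ is a conditional expectation of it. By Jensen's inequality, (5.6), (5.5) and Lemma 5.3 with $\beta^2=c/2$,

$$\mathbb E\{R^\varepsilon\}\le\mathbb E\{(\widehat M')^\varepsilon\}=\mathbb E\{(M')^{1+\varepsilon}\}\le\mathbb E\{(M^*)^{1+\varepsilon}\}\le C.$$

Hence $\mathbb E\{(\ln R)_+\}\le C$. Since $\mathbb E\{G'_T(0)\mid Y\}=\int_{|\xi|>1/T}(d\mu'/d\mu)\,d\zeta$, we have $\mathbb E\{\ln R\mid Y,V\}=\ln S(T)-\Lambda'(T)$. One more application of Jensen's inequality proves the claim. $\Box$

**Lemma 5.5.** *Let $\gamma_1,\gamma_2$ be compatible. There are $g_1\in L^2(\mu_1)$ and $g_2\in L^2(\mu_2)$ with the following property. If $\{i,j\}=\{1,2\}$, $\mu_i$ satisfies (5.4) and $\mu'\le\mu_j$ is admissible, then*

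$$\frac{v'(T)-v_i(T)}2\le C+\int_{|\xi|>1/T}g_j\,d\mu'-\int_{|\xi|>1/T}g_i\,d\mu_i.\tag{5.7}$$

PROOF. By (5.1), the map $u\mapsto-\mathbb E_{\mathbb Q}\{\int u\,d\zeta_i\}$ is a bounded linear functional on the real even functions in $L^2(\mu_i)$. It therefore equals $\int ug_i\,d\mu_i$ for some $g_i\in L^2(\mu_i)$. Lemma 5.4, (5.1) and Lemma 5.1 i) give $\mathbb E_{\mathbb Q}\{\Lambda_i(T)-\Lambda'_j(T)\}\le C$, which is (5.7). $\Box$

PROOF OF PROPOSITION 2.1. Suppose that $\mathcal H(\mu_1,\mu_2)<\infty$. Let $\zeta$ have control measure $\lambda=\mu_1+\mu_2$, and put

$$W_i(t)=\int\big(e^{\mathrm i\langle\xi,t\rangle}\sqrt{f_i}-\sqrt{f_1}\big)\,d\zeta.$$

The integrands are square integrable, $W_i$ has variogram $\gamma_i$, and $\gamma_{ij}(t,s)$ depends only on $t-s$. The associated bivariate Brown–Resnick process is stationary by [2, Lem. 4.2]. Its components are dependent because its spectral process is strictly positive.

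Conversely, in a bivariate Brown–Resnick process the pair $(X_i(t),X_j(s))$ has the Hüsler–Reiss law with parameter $\gamma_{ij}(t,s)$. Under stationarity this parameter depends only on $t-s$, so $(W_1,W_2)$ has jointly stationary increments. The variogram of $a_1W_1+a_2W_2$ is a quadratic form in $(a_1,a_2)$, and hence so is its spectral measure. With respect to a common dominating measure, its density is $a_1^2f_1+2a_1a_2f_{12}+a_2^2f_2\ge0$. Thus $|f_{12}|\le\sqrt{f_1f_2}$.

The process $W_1-W_2$ has constant variance. So its variogram is bounded and its spectral measure is finite. The density of that measure is $f_1-2f_{12}+f_2\ge(\sqrt{f_1}-\sqrt{f_2})^2$. $\Box$

PROOF OF THEOREM 2.2. i) Apply (5.7) with $\mu'=\mu_j$, for both choices of $(i,j)$. This gives

$$\frac{v_2(T)-v_1(T)}2=\int_{|\xi|>1/T}g_2\,d\mu_2-\int_{|\xi|>1/T}g_1\,d\mu_1+O(1).$$

By Lemma 5.2 the asserted formula holds with $g=4(g_2f_2-g_1f_1)$, where $f_i=d\mu_i/d(\mu_1+\mu_2)\le1$. By Cauchy–Schwarz, $|\delta|\le C(1+\sqrt{\gamma_1+\gamma_2})$, which gives (1.3).

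If one variogram is unbounded, then $v_1(T)+v_2(T)\to\infty$. Approximating $g$ in $L^2$ by functions that vanish near the origin shows that the integral is $o(\sqrt{v_1+v_2})$. Hence $\delta=o(\sqrt{\gamma_1+\gamma_2})$, as required.

ii) After rescaling $T$ we may assume that $x,y\in(-1/4,1/4)^p$. On the event $\Omega_0=\{V\in[1/4,3/4]^p\}$, both points lie in $I-V$. Fix $n$ with $\sqrt p/n<\min(|x|,|y|)/2$. Among the $n^p$ congruent subcubes of $I-V$, let $J_x$ and $J_y$ contain $x$ and $y$. Put

$$R_i(T)=\mathbb I(\Omega_0)\ln\frac{\Theta_i[TJ_x]}{\Theta_i[TJ_y]}.$$

In the following steps constants may depend on $x,y,n$, and $T$ is large.

*Step 1: the two ratios agree in mean under $\mathbb Q$.* Fix a component and let $J$ be $J_x$ or $J_y$. On $TJ$ the ratio $|t|/T$ is bounded away from $0$ and $\infty$, so $|k_T|\le C$ there by Lemma 5.2. By (5.5) and (5.4), Lemma 5.3 applies to $G_T+L_T$ on $TJ$, rescaled to the unit cube. Hence (5.3) shows that $\ln\Theta[TJ]-\Lambda(T)$ is bounded in $L^2$ on $\Omega_0$.

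It follows that $R_i(T)$ is bounded in $L^2$. Together with Lemma 5.4 ii) for $\mu'=\mu$, it also follows that the logarithms of the proportions $\Theta_i[TJ]/S_i(T)$ are tight on $\Omega_0$. By (5.1), both statements hold under $\mathbb Q$ as well. Lemma 5.1 ii) now gives $R_1(T)-R_2(T)\to0$ in $\mathbb Q$-probability, and so

$$\mathbb E_{\mathbb Q}\{R_1(T)\}-\mathbb E_{\mathbb Q}\{R_2(T)\}\to0.$$

*Step 2: the change of measure has no effect in the limit.* We claim that

$$\mathbb E\{\Delta\,(R_i(T)-\mathbb ER_i(T))\}\to0$$

for every square integrable functional $\Delta$ of $Y_i$. Since $R_i(T)$ is bounded in $L^2$, it suffices to check this on the total set of variables $\Delta=e^{N-\operatorname{Var}N/2}$, where $N=\sum_la_lY_i(s_l)$ is a finite sum. Tilting by such a $\Delta$ adds to $Y_i$ the function

$$\psi(t)=\frac12\sum_la_l\big(\gamma_i(s_l)+\gamma_i(t)-\gamma_i(t-s_l)\big).$$

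This changes $R_i(T)$ by at most the oscillation of $\psi$ on $TJ_x\cup TJ_y$. By slow oscillation, $\psi$ has a limit at infinity, which proves the claim. Taking $\Delta=\Delta_i$ gives $\mathbb E_{\mathbb Q}R_i(T)-\mathbb ER_i(T)\to0$.

*Step 3: the Gaussian means.* The process $Y_i$ is centered and has stationary increments. Given $V$, the variables $\ln e^{Y_i}[TJ_x]$ and $\ln e^{Y_i}[TJ_y]$ therefore have the same mean. Hence

$$\Big|\mathbb ER_i(T)+2^{-p-1}\big(\gamma_i(Tx)-\gamma_i(Ty)\big)\Big|\le\sum_{z\in\{x,y\}}\ \sup_{|z'-z|\le\sqrt p/n}|\gamma_i(Tz')-\gamma_i(Tz)|.$$

The right side tends to zero as first $T\to\infty$ and then $n\to\infty$. Combining the three steps gives $\delta(Tx)-\delta(Ty)\to0$. $\Box$

PROOF OF THEOREM 2.3. Spectral measures are finite away from the origin, so ii) and iii) are equivalent by Proposition 2.1. For the same reason we are free to decrease $r$, and we take $r\le1$. Clearly ii) implies i).

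Assume i). Choose $\epsilon\in(0,1)$ such that $(1+\epsilon)\gamma_1$ is subcritical. After decreasing $r$ and $\epsilon$, the function $\rho-1$ does not change sign on $(0,r]$, and

$$\phi=\min(|\rho-1|,\epsilon)$$

is non-decreasing there. Indeed, this follows from monotonicity if $\rho(0+)=1$, and otherwise we can arrange that $\phi\equiv\epsilon$. We regard $\phi$ as a radial function on the ball $D=\{|\xi|\le r\}$.

Let $\mu_i$ be the smaller and $\mu_j$ the larger of the two measures on $D$. Let $\mu'$ be the restriction of $\mu_i+\phi\mu_1$ to $D$. Then $\mu'\le\mu_j$ and $\mu'\le(1+\epsilon)\mu_1$, so $\mu'$ is admissible. Also $\mu_i\le\mu_1$ on $D$, so $\mu_i$ satisfies (5.4). Now (5.7) gives

$$\int_A\phi\,d\mu_1\le C+\int_Ag\,d\mu_1\tag{5.8}$$

for all shells $A=\{u<|\xi|\le r\}$ with $0<u\le r$, where

$$g=2\Big(g_j\frac{d\mu'}{d\mu_1}-g_i\frac{d\mu_i}{d\mu_1}\Big)\quad\text{on }D.$$

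Both derivatives are at most $2$, so $g\in L^2(D,\mu_1)$. By passing to the limit, (5.8) also holds for the shells $\{u\le|\xi|\le r\}$.

Put $\phi_T=\phi\,\mathbb I(1/T<|\xi|\le r)$. For $0<y<\epsilon$, the set $\{\phi_T>y\}$ is empty or is one of these shells. Integrating (5.8) over $y$ gives, with norms in $L^2(D,\mu_1)$,

$$\|\phi_T\|^2\le C+\|g\|\,\|\phi_T\|.$$

Hence $\phi\in L^2(D,\mu_1)$. Since $\gamma_1$ is unbounded, $\mu_1(D)=\infty$, and so $\rho(0+)=1$. Near the origin we then have $\phi=|\rho-1|\ge|\sqrt\rho-1|$, which proves iii). $\Box$

PROOF OF THEOREM 2.4. We perturb the covariances at lags so long that a storm is unlikely to be large at both ends. Let $\gamma_0(t)=\frac12\ln(1+|t|^2)$, with spectral process $\Theta_0$.

*The variograms.* Take a real even Schwartz function $u$ with $\int u^2=1$, whose Fourier transform is supported in $\{1<|\xi|<2\}$. Put $\chi=u*u$ and

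$$u_k(x)=k^{-1/4}2^{-kp/2}u(2^{-k}x),\qquad k\ge1.$$

The covariance $u_k*u_k=k^{-1/2}\chi(2^{-k}\cdot)$ has a spectral density $w_k$ of mass $k^{-1/2}$, supported in $A_k=\{2^{-k}<|\xi|<2^{1-k}\}$.

For lags $h_k\in\mathbb R^p$ and a path $f$, define

$$E_k(f)=\{x:\ f(x)>\max(f(x+h_k),f(x-h_k))\}.$$

The sets $E_k(f)$ and $E_k(f)+h_k$ are disjoint. Since $\Theta_0(t)\to0$ in probability as $|t|\to\infty$, dominated convergence allows us to choose the lags such that $|h_k|\ge4^k$, $|h_{k+1}|\ge4|h_k|$ and

$$\mathbb E\Big\{\int_{E_k(\Theta_0)^c}u_k^2\Big\}\le2^{-k}.\tag{5.9}$$

Let $\gamma_1,\gamma_2$ have the spectral measures

$$\mu_1=\mu_0+\sum_kw_k(\xi)\,d\xi,\qquad\mu_2=\mu_0+\sum_kw_k(\xi)\big(1+\cos\langle\xi,h_k\rangle\big)\,d\xi.$$

Since $|1-\chi(x)-\mathbb I(|x|\ge1)|\le C\min(|x|^2,|x|^{-1})$, we have

$$\gamma_1(t)=\gamma_0(t)+2\sum_{2^k\le|t|}k^{-1/2}+o(1),\qquad|t|\to\infty.$$

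So $\gamma_1$ is unbounded, subcritical and slowly oscillating. Next,

$$\gamma_2(t)-\gamma_1(t)=\sum_kk^{-1/2}\Big(2\chi(2^{-k}h_k)-\chi(2^{-k}(t+h_k))-\chi(2^{-k}(t-h_k))\Big).$$

For each $t$, the inequalities $|t\pm h_k|\ge|h_k|/2$ hold for all but at most one $k$. When they hold, the $k$-th term is $O(2^{-k})$. The exceptional term is $O(k^{-1/2})$, and its index tends to infinity with $|t|$. Hence $\gamma_2-\gamma_1$ has a finite limit at infinity, and $\gamma_2$ has the same three properties.

By Cauchy–Schwarz and the bound on shells in Lemma 5.2, the contribution of $A_k$ to $\mathcal H^2(\mu_1,\mu_2)$ is at least

$$C^{-1}\Big(\int w_k(\xi)\cos^2\langle\xi,h_k\rangle\,d\xi\Big)^2=\frac{(1+\chi(2^{1-k}h_k))^2}{4Ck}.$$

These terms have an infinite sum. By Proposition 2.1, the variograms are not Gaussian compatible.

*The coupling.* Let $\beta_k,\beta_k'$ be independent Gaussian white noises on $\mathbb R^p$, independent of $\Theta_0$. Put $\omega_k(\varphi)=\beta_k(\varphi+B^{h_k}\varphi)/\sqrt2$. For a fixed path $f$, with $E_k=E_k(f)$, define

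$$G_{2k}(t)=\omega_k(B^tu_k),\qquad G_{1k}(t)=\omega_k(\mathbb I_{E_k}B^tu_k)+\beta_k'(\mathbb I_{E_k^c}B^tu_k).$$

The process $G_{2k}$ has spectral density $w_k(\xi)(1+\cos\langle\xi,h_k\rangle)$. Because $E_k$ and $E_k+h_k$ are disjoint, $\omega_k$ restricted to $E_k$ is a white noise. So $G_{1k}$ is stationary with spectral density $w_k$, whatever $f$ is. Moreover,

$$\operatorname{Var}(G_{2k}(0)-G_{1k}(0))\le3\int_{E_k^c}u_k^2.$$

Put $\gamma_{ij}(t,s;f)=\sum_k\operatorname{Var}(G_{ik}(t)-G_{jk}(s))$. For $a>0$ and $h\in\mathbb R^p$,

$$\gamma_{ij}(t+h,s+h;aB^hf)=\gamma_{ij}(t,s;f),\qquad\gamma_{ii}(t,s;f)=(\gamma_i-\gamma_0)(t-s).\tag{5.10}$$

By the triangle inequality, $\gamma_{12}(\cdot,\cdot;f)$ is finite everywhere or nowhere. The paths for which it is finite thus form a shift-invariant cone, and by (5.9) this cone contains $\Theta_0$ almost surely.

Now take $f=\Theta_0$ and define

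$$W_i(t)=\sum_k\big(G_{ik}(t)-G_{1k}(0)\big),\qquad Z_i(t)=\Theta_0(t)\,e^{W_i(t)-\operatorname{Var}(W_i(t)\mid\Theta_0)/2}.$$

Given $\Theta_0$, the process $(W_1,W_2)$ is Gaussian with pseudo cross-variogram $\gamma_{ij}(\cdot,\cdot;\Theta_0)$. It has a continuous version, because the spectral measures of its components have bounded support.

By [2, Lem. 4.2], the conditional mean of $\max_lZ_{i_l}(t_l)/x_l$ given $\Theta_0$ depends only on the numbers $\Theta_0(t_l)/x_l$ and $\gamma_{i_li_{l'}}(t_l,t_{l'};\Theta_0)$. By (5.10), it is a 1-homogeneous functional of $\Theta_0$ (set to zero off the cone), and it is unchanged when the sites and $\Theta_0$ are translated together. Applying (1.2) to $\Theta_0$ shows that the max-stable process generated by $\boldsymbol Z$ is stationary. By the second identity in (5.10), its components are Brown–Resnick with variograms $\gamma_1,\gamma_2$. They are dependent because $\boldsymbol Z$ is strictly positive. $\Box$

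PROOF OF PROPOSITION 3.1. Let $\mathbb D$ be a countable dense subgroup of $\mathbb R^p$ containing $h$. For a finite set $F\subset\{1,2\}\times\mathbb D$ and $w\in[0,\infty)^F$, put

$$\eta_w=\max_{(i,t)\in F}w_{it}\eta_i(t),\qquad\ell_R(w)=\frac1{\ln R}\int_1^R\mathbb P\{\eta_w>u\}\,du.$$

Let $\eta_F$ be the unweighted maximum over $F$. Since $\mathbb P\{\eta_F>u\}\le|F|/u$,

$$\ell_R(w)=\frac{\mathbb E\{\eta_w\,\mathbb I(\eta_F\le R)\}}{\ln R}+O(1/\ln R).$$

The main term has the form $\int\max_F(w_{it}z_{it})\,\sigma_R(dz)$, where the $\sigma_R$ are measures on the unit simplex whose masses stay bounded as $R\to\infty$.

By compactness and a diagonal argument, every sequence $R\to\infty$ has a subsequence along which $\ell_R$ converges, for all $F$, to a function $\ell$ of the same form. Through (1.1), these limits define a max-stable process indexed by $\mathbb D$ and invariant under shifts in $\mathbb D$. By the assumption on the domains of attraction, its components are the two Brown–Resnick processes restricted to $\mathbb D$. It therefore extends by continuity to a stationary max-stable process on $\mathbb R^p$.

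By incompatibility, the components of this process are independent. So $\ell(w)=2$ for $F=\{(1,0),(2,h)\}$ and $w=(1,1)$. Since $u\,\mathbb P\{\eta_i(t)>u\}\to1$, inclusion–exclusion gives the claim. $\Box$

PROOF OF COROLLARY 4.1. Each $\gamma_i$ is slowly oscillating and satisfies (2.1) with $c=c_i$. By Lemma 5.2, $v_i(T)=\frac{c_i}2\ln T+O(1)$. We may assume that $c_1\le c_2$.

*Matching variograms.* After relabelling, $\Sigma_2=a\Sigma_1$ with $a\ge1$. Then

$$\gamma_2(t)-\gamma_1(t)=\frac{c_1}2\int_0^\infty\big(1-e^{-u\,t^\top\Sigma_1t}\big)\frac{e^{-u/a}-e^{-u}}u\,du$$

is a bounded variogram. So $\mu_2-\mu_1$ is a finite non-negative measure, and $\mathcal H(\mu_1,\mu_2)<\infty$. The variograms are Gaussian compatible.

*The case $c_1<4p$.* Assume compatibility. If $c_1<c_2$, choose $c'$ with $c_1<c'<\min(c_2,4p)$. Apply (5.7) with $i=1$ and $\mu'=(c'/c_2)\mu_2$. By Cauchy–Schwarz,

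$$(c'-c_1)\ln T\le C(1+\sqrt{\ln T}),$$

which is impossible. So $c_1=c_2$. By Theorem 2.2 ii), the limit $\frac{c_1}2\ln(x^\top\Sigma_2x/x^\top\Sigma_1x)$ of $\delta(Tx)$ does not depend on $x\neq0$. Hence the variograms match.

This also completes the proof of i). Indeed, by Proposition 2.1, Gaussian compatibility is preserved when both variograms are multiplied by the same small constant.

*Integrability for $c>4p$.* We show that $\Theta[\mathbb R^p]<\infty$ almost surely for a variogram of our family with $c>4p$. Let $T=2^n$ and $A=[-2T,2T]^p\setminus[-T,T]^p$. Put $W=G_T+L_T=Y-U(T)$. On $A$ we have

$$\operatorname{Var}W\le\frac c2\ln T+C,\qquad\Theta\le CT^{-c/2}e^{U(T)}e^W.$$

The expected supremum of $W$ over any unit cube equals $\mathbb E\sup_IY$. Take $q=\sqrt{4p/c}<1$ and cover $A$ by $O(T^p)$ unit cubes. Subadditivity of $x\mapsto x^q$ and Gaussian concentration for the supremum over each cube give

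$$\mathbb E\{(e^W[A])^q\}\le CT^{p+q^2c/4}=CT^{2p}.$$

By Borel–Cantelli, for each $\epsilon>0$, almost surely $e^W[A]\le T^{\sqrt{pc}+\epsilon}$ and $U(T)\le\epsilon\ln T$ for all large $n$. Since $\sqrt{pc}<c/2$, the integrals $\Theta[A]$ are summable over $n$.

*The case $c_1>4p$.* We use the normalised representation of [16]. Take $\Theta_1,\Theta_2$ independent, and put $F_i=\Theta_i/\Theta_i[\mathbb R^p]$. Let $N$ be independent of them, with a positive density $\varpi$ on $\mathbb R^p$. Define $Z_i=B^NF_i/\varpi(N)$. This is the Smith construction of [2, Sec. 4.1] with a random profile.

For 1-homogeneous $H$ we have $\mathbb E\{H(\boldsymbol Z)\}=\int\mathbb E\{H(B^s\boldsymbol F)\}\,ds$, so (1.2) holds. For one component, (1.2) applied to $\Theta_i$ gives

$$\mathbb E\{H(Z_i)\}=\int\mathbb E\Big\{\frac{\Theta_i(0)H(B^s\Theta_i)}{\Theta_i[\mathbb R^p]}\Big\}\,ds=\int\mathbb E\Big\{\frac{\Theta_i(s)H(\Theta_i)}{\Theta_i[\mathbb R^p]}\Big\}\,ds=\mathbb E\{H(\Theta_i)\}.$$

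So the components have the required laws. They are dependent because $\boldsymbol Z$ is strictly positive.

*The case $c_1=4p<c_2$.* Assume compatibility. By (5.1), $S_2(T)\le\Theta_2[\mathbb R^p]<\infty$ holds $\mathbb Q$-almost surely. By Lemma 5.1 i) and Lemma 5.4 i), the positive part of $\Lambda_1(T)=U_1(T)+O(1)$ is then tight under $\mathbb Q$.

On the other hand, $\Delta_1$ is the $L^1$-limit, as $T_0\to\infty$, of its conditional expectations given the restriction of $\zeta_1$ to $\{|\xi|>1/T_0\}$. Under the Gaussian law this restriction is independent of $U_1(T)-U_1(T_0)$ for $T>T_0$. Hence $U_1(T)/\sqrt{v_1(T)}$ converges to the standard normal law under $\mathbb Q$ as well. Since $v_1(T)\to\infty$, this contradicts tightness. $\Box$
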